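\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lemA}{Lemma}\renewcommand{\thelemA}{A.\arabic{lemA}}
\newtheorem{lemB}{Lemma}\renewcommand{\thelemB}{B.\arabic{lemB}}
\newtheorem{lemC}{Lemma}\renewcommand{\thelemC}{C.\arabic{lemC}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{The Power Envelope for Tests of Coefficient Randomness\\ under Arbitrary Dependence between Coefficient and Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much power a test for coefficient randomness in an autoregression can guarantee when the coefficient may depend on the disturbance in any way, subject only to a bound $K$ on its kurtosis. The answer is exact for stationary, mildly integrated and local-to-unity roots. It is governed by a least favorable second-order Fisher information $I_K$. The disturbance density need not be differentiable, and near a unit root it needs only a finite variance. We construct a test that uses neither the root nor the density. It attains the envelope in the stationary and mildly integrated cases, and it is optimal given the observed information in the local-to-unity case. As $K$ increases, $I_K$ falls from the information familiar from the theory for independent coefficients to that of a regression of squared residuals. It reaches the latter exactly at an explicit threshold, which is below 2 for uniform, Laplace, $t(9)$ and $\chi^2(10)$ disturbances. Beyond the threshold, the modified augmented t test of Nishi (2023) has the same optimality, and exploiting non-normality adds no guaranteed power.
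\end{abstract}

\section{Introduction}

We study the random-coefficient autoregression
\begin{align}
y_t=(\rho_T+\omega_Tv_t)y_{t-1}+\varepsilon_t,\quad t=1,\ldots,T,\qquad y_0=0, \label{model}
\end{align}
in which the pairs $(\varepsilon_t,v_t)$ are i.i.d.\ with mean zero and $\V[v_t]=1$. The hypothesis of interest is $\omega_T=0$.

Tests of this hypothesis go back to \citet{nq} and \citet{lee} for stationary series, and to \citet{mt} for a unit root. \citet{nag} and \citet{ht} gave tests that cover both situations. \citet{ms} and \citet{nk} compared local power at a unit root. An efficiency theory was developed by \citet{ah} for stationary autoregressions and by \citet{afhm} for regressions. It takes the coefficient to be independent of the disturbance, and it finds that tests tailored to a non-normal density can be far more powerful than tests based on squared residuals.

Independence is a strong assumption here. It cannot be checked under the null, where $v_t$ drops out of the model. \citet{nishi} showed that it matters: near a unit root, a correlation of order $T^{-1/4}$ between $v_t$ and $\varepsilon_t$ can remove much of the power of the Lee--Nagakura test. He proposed t and Wald tests from a regression of squared residuals on $1$, $y_{t-1}$ and $y_{t-1}^2$, and derived their local power. His comparison involves three particular statistics and one feature of the dependence. It leaves open how much power can be guaranteed against unknown dependence, which test guarantees it, and whether the gains from non-normality survive.

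We answer these questions for the class of all joint laws with $\E[v_t^4]\le K$. Let $f$ be the density of $\varepsilon_t$, and define
\begin{align}
I_K\coloneqq\min\Bigl\{\frac14\int\frac{\{(sf)''\}^2}{f}\ :\ s\ge0,\ \int sf=1,\ \int s^2f\le K\Bigr\}. \label{IK}
\end{align}
The function $s$ stands for $\E[v_t^2\mid\varepsilon_t=\cdot\,]$. There are three main findings.

First, $I_K$ determines the maximin local power over all tests (Theorem \ref{thm:env}). The upper bound comes from explicit bounded coefficients that depend on the disturbance. Their correlation with it turns out to have the order $T^{-1/4}$ that \citet{nishi} assumed.

Second, a single feasible test is optimal without knowledge of the root or of $f$ (Theorem \ref{thm:adapt}). It replaces the squared residual by a transformation estimated from a convex program, and it uses normal critical values. In the local-to-unity case the information is random, and the optimality is conditional on it.

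Third, there is a sharp threshold $K_F$, depending on the disturbance law, from which point on squared residuals are optimal (Theorems \ref{thm:info} and \ref{thm:nishi}). For $\chi^2(10)$ disturbances, one of the designs in \citet{nishi}, the efficient score under independence carries 35 times the information of the squared residual. None of this gain can be guaranteed once the coefficient may have kurtosis $28/15$.

Several ideas are borrowed. The second derivative of the density is the classical score for heterogeneity \citep{chesher,gu}; see \citet{omit} for a recent admissibility result in moment condition models. Minimizing an information over a convex class is the method of \citet{huber}. There the error law varies, whereas here it is essentially fixed and the dependence varies. The dual of \eqref{IK} is a second-order, worst-case version of score matching \citep{cox,hyv}, which \citet{feng} used to construct optimal convex M-estimators. The density that defines $K_F$ is an orthogonal-polynomial bias transform of \citet{gr}. Our use of limit experiments near a unit root follows \citet{jansson}, and conditioning on the observed information follows \citet{jm}. We know of no earlier power bound for \eqref{model} that allows the coefficient to depend on the disturbance.

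Section 2 derives the envelope, allowing tests to use the root. Section 3 gives feasible tests. Section 4 works out examples, and Section 5 concludes. All proofs are in the appendices.

\section{The Case of Known $\rho_T$}

\subsection{The testing problem}

We fix a reference law $F$ for the disturbance and a sequence of roots.

\begin{asm}\label{asm:F}
$F$ has mean zero and variance $\sigma^2<\infty$. Its density $f$ is continuous and positive on an open interval $\I$, possibly unbounded, and vanishes outside $\I$.
\end{asm}

\begin{asm}\label{asm:rho}
One of the following holds.
\begin{itemize}
\item[(L)] $T(\rho_T-1)\to a\in\R$. In this case put $n_T\coloneqq T$.
\item[(S)] $\rho_T\to\rho\in(-1,1]$, $T(1-\rho_T)\to\infty$, and $F$ has a finite moment of some order $r>4$. In this case put $n_T\coloneqq(1-\rho_T^2)^{-1}$.
\end{itemize}
\end{asm}

Case (L) is the local-to-unity case. Case (S) contains stationary and mildly integrated roots. We write $\|\cdot\|$ for the norm of $L^2(F)$, $\mu_k$ for the moments of $F$, and $z_t\coloneqq y_t-\rho_Ty_{t-1}$.

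Fix $K\in(1,\infty)$. Let $\mathcal Q_T$ be the set of all laws $Q$ of $(\varepsilon,v)$ such that
\begin{align*}
\E_Q[\varepsilon]=\E_Q[v]=0,\qquad \E_Q[v^2]=1,\qquad \E_Q[v^4]\le K,\qquad |f_Q-f|\le T^{-1/3}f,
\end{align*}
where $f_Q$ is the density of the law $F_Q$ of $\varepsilon$. The last condition makes the disturbance law a local nuisance parameter. Nothing is assumed about the dependence between $\varepsilon$ and $v$. Some control of the tails of $v$ is unavoidable, since otherwise $v$ could vanish outside an event of probability $o(1/T)$.

We measure the randomness by $\gamma_T\coloneqq\omega_T^2n_T\sqrt T$. In case (L) this is the parameter $c^2$ of \citet{nishi}. For $\gamma>0$, the hypotheses are
\begin{align*}
H_0:\ \omega_T=0,\ Q\in\mathcal Q_T,\qquad\qquad H_1(\gamma):\ \gamma\le\gamma_T\le\log T,\ Q\in\mathcal Q_T.
\end{align*}
The cap $\log T$ keeps the analysis local. A test $\varphi_T(y_1,\ldots,y_T)\in[0,1]$ has \emph{level} $\alpha\in(0,1)$ if $\limsup_T\sup_{H_0}\E[\varphi_T]\le\alpha$. Its \emph{guaranteed power} is $\liminf_T\inf_{H_1(\gamma)}\E[\varphi_T]$. In this section a test may depend on $\rho_T$, $F$, $K$ and $\gamma$.

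\subsection{The least favorable dependence}

To motivate \eqref{IK}, note that given the past, $z_t$ is distributed as $\varepsilon+hv$ with $h=\omega_Ty_{t-1}$. A formal expansion of its density gives
\begin{align*}
f-h\,\{\E[v\mid\varepsilon=\cdot\,]f\}'+\tfrac12h^2(sf)''+\cdots,\qquad s=\E[v^2\mid\varepsilon=\cdot\,].
\end{align*}
Including $y_{t-1}$ as a regressor protects a test against the linear term. The quadratic term carries the signal, and its strength depends on $s$. Under independence $s=1$. In general, $s$ is known only to lie in $\mathcal S_K(F)$, where
\begin{align*}
\mathcal S_K(H)\coloneqq\Bigl\{s\ge0:\int s\,dH=1,\ \int s^2\,dH\le K\Bigr\}
\end{align*}
for a probability measure $H$.

Formally, put $i(s)\coloneqq\|u_s\|^2/4$ if $(sf)''=u_sf$ in the sense of distributions on $\R$ for some $u_s\in L^2(F)$. Put $i(s)\coloneqq\infty$ otherwise. Then $I_K$ is the infimum of $i$ over $\mathcal S_K(F)$. Only the product $sf$ has to be smooth.

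When $\mu_4<\infty$, define
\begin{align*}
p(x)\coloneqq x^2-\frac{\mu_3}{\sigma^2}x-\sigma^2,\qquad \tau^2\coloneqq\|p\|^2=\mu_4-\sigma^4-\frac{\mu_3^2}{\sigma^2},
\end{align*}
so that $p$ is the monic quadratic orthogonal to $1$ and $x$. Define also
\begin{align}
G_F(x)\coloneqq\frac{2}{\tau^2}\E_F[p(\varepsilon)(\varepsilon-x)_+],\qquad K_F\coloneqq\int_\I\frac{G_F^2}{f}\in[1,\infty]. \label{GF}
\end{align}
When $\mu_4=\infty$, put $\tau^2\coloneqq\infty$.

\begin{thm}\label{thm:info}
Let Assumption \ref{asm:F} hold.
\begin{itemize}
\item[(a)] For every $K>1$, we have $0<I_K<\infty$, and the infimum is attained at some $s_K$. The function $\phi_K\coloneqq u_{s_K}/2$ satisfies $\E_F[\phi_K]=\E_F[\varepsilon\phi_K]=0$ and $\|\phi_K\|^2=I_K$.
\item[(b)] $I_K$ is nonincreasing in $K$. It tends to $i(1)=\frac14\int(f'')^2/f\in(0,\infty]$ as $K\downarrow1$, and to $\tau^{-2}$ as $K\to\infty$.
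\item[(c)] If $\mu_4<\infty$, then $G_F$ is a probability density, and $I_K=\tau^{-2}$ if and only if $K\ge K_F$. In that case $s_K=G_F/f$ and $\phi_K=p/\tau^2$.
\end{itemize}
\end{thm}

Part (c) rests on the nonnegativity of $G_F$. Because of it, $G_F/f$ can serve as a conditional second moment. Every $F$ with four moments therefore admits a form of dependence for which the score is exactly a quadratic polynomial.

\subsection{The power envelope}

Put $x_t\coloneqq y_{t-1}/\sqrt{n_T}$, and let $V_T$ be the sample covariance matrix of $(x_t,x_t^2)'$. Under both hypotheses, $V_T$ converges weakly to an almost surely positive definite matrix $V$ (Lemma \ref{lem:design}).

In case (L), let $J_a$ solve $dJ_a=aJ_a\,dr+dW_\varepsilon$ with $J_a(0)=0$, where $W_\varepsilon$ is a standard Brownian motion. Then $V$ is the covariance matrix of $(\sigma J_a(r),\sigma^2J_a^2(r))'$ with respect to Lebesgue measure on $[0,1]$, and it is random. In case (S), $V$ is the covariance matrix of $(X,X^2)'$, where $X=\sqrt{1-\rho^2}\sum_{j\ge0}\rho^j\varepsilon_j$ with i.i.d.\ $\varepsilon_j\sim F$ if $\rho<1$, and $X\sim N(0,\sigma^2)$ if $\rho=1$. Write
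\begin{align*}
D(V)\coloneqq V_{22}-V_{12}^2/V_{11}.
\end{align*}
In case (S), the cumulants of $X$ give
\begin{align*}
D(V)=2\sigma^4+(\mu_4-3\sigma^4)\frac{1-\rho^2}{1+\rho^2}-\frac{\mu_3^2}{\sigma^2}\,\frac{(1-\rho)(1+\rho)^3}{(1+\rho+\rho^2)^2}.
\end{align*}

Consider the experiment in which $(S,V)$ is observed, $V$ has the law just described, and
\begin{align}
S\mid V\sim N(V\theta,V),\qquad\theta=(\delta,\lambda)'\in\R^2. \label{limit}
\end{align}
Its maximin power against $\lambda\ge\lambda_0$ is
\begin{align*}
\pi(\lambda_0)\coloneqq\sup_{\varphi:\ \E_0[\varphi]\le\alpha}\ \inf_{\delta\in\R,\ \lambda\ge\lambda_0}\E_\theta[\varphi(S,V)].
\end{align*}
Let $\Phi$ be the standard normal distribution function and $cv_\alpha\coloneqq\Phi^{-1}(1-\alpha)$.

\begin{thm}\label{thm:env}
Let Assumptions \ref{asm:F} and \ref{asm:rho} hold, and let $\gamma>0$. Every test of level $\alpha$ satisfies
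\begin{align*}
\limsup_{T\to\infty}\ \inf_{H_1(\gamma)}\E[\varphi_T]\le\pi\bigl(\gamma\sqrt{I_K}\bigr),
\end{align*}
and the right side is the supremum of the guaranteed powers of such tests. In case (S), it equals $\Phi\bigl(\gamma\sqrt{I_KD(V)}-cv_\alpha\bigr)$.
\end{thm}

An infinite-dimensional family of dependence structures thus reduces to a bivariate conditionally normal problem and the single number $I_K$. The alternatives that yield the bound have bounded $v_t$, and $T^{1/4}\mathrm{Corr}(\varepsilon_t,v_t)$ converges along them. This limit is a multiple of $\delta$ and corresponds to the parameter $q$ of \citet{nishi}.

\section{The Case of Unknown $\rho_T$}

\subsection{An adaptive test}

For a smooth function $\psi$ and a probability measure $H$, define
\begin{align*}
\Gamma_K(\psi;H)\coloneqq\inf_{s\in\mathcal S_K(H)}\int s\psi''\,dH,\qquad L(\psi;H)\coloneqq\Gamma_K(\psi;H)-\V_H[\psi].
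\end{align*}
The first term of $L$ measures the signal that $\psi$ is sure to pick up, and the second measures its noise. The criterion is concave in $\psi$. Appendix A shows that the supremum of $L(\cdot\,;F)$ is $I_K$. Let $\Psi_T$ be the convex set of $C^3$ functions that are bounded by $\log T$, together with their first three derivatives. The test has two steps.

\begin{itemize}
\item[Step 1.] Let $m\coloneqq\lfloor T/\log T\rfloor$. Regress $y_t$ on $y_{t-1}$ for $t\le m$, and let $\hat H$ be the empirical distribution of the residuals. Choose, measurably from these observations, a function $\hat\psi\in\Psi_T$ that maximizes $L(\cdot\,;\hat H)$ over $\Psi_T$ to within $1/T$.
\item[Step 2.] Let $\hat\rho_T$ be the full-sample OLS estimator and $\hat z_t\coloneqq y_t-\hat\rho_Ty_{t-1}$. Regress $\hat\psi(\hat z_t)$ on $1$, $y_{t-1}$ and $y_{t-1}^2$ for $m<t\le T$. Reject if the OLS t statistic $\hat t_T$ of the last coefficient exceeds $cv_\alpha$.
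\end{itemize}

Step 2 is the augmented regression of \citet{nishi} with a different dependent variable. Estimating a score on a small initial subsample is the device of \citet{bickel}. The only inputs are $K$ and $\alpha$.

In case (L) the observed information $V_T$ remains random, and its limit law is the same under both hypotheses. We therefore also compare tests given $V_T$. Call a compact set $A$ of positive definite matrices \emph{regular} if $\Pp(V\in A)>0$ and $\Pp(V\in\partial A)=0$. For such a set, define $\underline d(A),\overline d(A)>0$ by
\begin{align*}
\underline d(A)^2\coloneqq\min_{V\in A}\min_{b\in\R}\,(b,1)V(b,1)',\qquad \overline d(A)^2\coloneqq\min_{b\in\R}\max_{V\in A}\,(b,1)V(b,1)'.
\end{align*}
Each positive definite $V_0$ in the support of $V$ is the center of arbitrarily small regular balls. As these balls shrink, $\underline d^2$ and $\overline d^2$ both tend to $D(V_0)$.

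\begin{thm}\label{thm:adapt}
Let Assumptions \ref{asm:F} and \ref{asm:rho} hold, and let $\gamma>0$.
\begin{itemize}
\item[(a)] $\Pp(\hat t_T>cv_\alpha)\to\alpha$ uniformly over $H_0$. The same holds given $V_T\in A$, for every regular $A$.
\item[(b)] The guaranteed power is at least $\E\bigl[\Phi\bigl(\gamma\sqrt{I_KD(V)}-cv_\alpha\bigr)\bigr]$. In case (S), the test therefore attains the envelope of Theorem \ref{thm:env} for all $\gamma$ at once.
\item[(c)] For every regular $A$,
\begin{align*}
\liminf_{T\to\infty}\inf_{H_1(\gamma)}\Pp(\hat t_T>cv_\alpha\mid V_T\in A)\ge\Phi\bigl(\gamma\sqrt{I_K}\,\underline d(A)-cv_\alpha\bigr).
\end{align*}
Conversely, let $\varphi_T$ be any test, possibly depending on $\rho_T$, $F$, $\gamma$ and $A$, such that $\limsup_T\sup_{H_0}\E[\varphi_T\mid V_T\in A]\le\alpha$. Then
\begin{align*}
\limsup_{T\to\infty}\inf_{H_1(\gamma)}\E[\varphi_T\mid V_T\in A]\le\Phi\bigl(\gamma\sqrt{I_K}\,\overline d(A)-cv_\alpha\bigr).
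\end{align*}
\end{itemize}
\end{thm}

The two bounds in (c) meet as $A$ shrinks to a point. Given the observed information, nothing is lost by not knowing the root or the density.

\begin{rem}
The envelope tends to $\alpha$ as $\gamma\downarrow0$, and the bound in (b) tends to one as $\gamma\to\infty$. The detection boundary is therefore $\omega_T^2\asymp n_T^{-1}T^{-1/2}$. Near a unit root this is $T^{-3/2}$, and it is attained even if $\mu_4=\infty$, where the theory for tests based on squared residuals does not apply.
\end{rem}

\begin{rem}
Suppose $F$ has a moment of order $r>4$, and let $c>0$. Every sequence of roots in $[-1+c,\,1+1/(cT)]$ has a subsequence of type (L) or (S). The null rejection probability thus converges to $\alpha$ uniformly over this range of roots.
\end{rem}

\subsection{When squared residuals are optimal}

Let $\hat\sigma^2\coloneqq T^{-1}\sum_t\hat z_t^2$ and $\hat\kappa\coloneqq T^{-1}\sum_t\hat z_t(\hat z_t^2-\hat\sigma^2)/\hat\sigma^2$. Let $t_T^*$ be the t statistic of $y_{t-1}^2$ in the full-sample regression of $\hat z_t^2-\hat\kappa\hat z_t$ on $1$, $y_{t-1}$ and $y_{t-1}^2$. This is the modified augmented t statistic of \citet{nishi}, evaluated at $\hat\rho_T$. His correction term, adapted from \citet{cy}, was designed to remove a nuisance parameter from the null distribution. It also produces the polynomial $p$ of Theorem \ref{thm:info}.

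\begin{thm}\label{thm:nishi}
Let Assumptions \ref{asm:F} and \ref{asm:rho} hold, and let $\mu_4<\infty$. The test that rejects when $t_T^*>cv_\alpha$ has level $\alpha$ and guaranteed power $\E\bigl[\Phi\bigl(\gamma\sqrt{D(V)}/\tau-cv_\alpha\bigr)\bigr]$. If $K\ge K_F$, it has all the properties stated for $\hat t_T$ in Theorem \ref{thm:adapt}. If $K<K_F$, its guaranteed power is strictly smaller than that of $\hat t_T$.
\end{thm}

\citet[Section 3]{nishi} turns to Bonferroni tests on the ground that substituting $\hat\rho_T$ changes the null limits of his statistics. For the augmented t statistic this does not happen, because the regressor $y_{t-1}$ absorbs the leading effect of the estimation error.

\section{Examples}

Table \ref{tab} evaluates \eqref{GF} for several laws. Each row can be verified by checking that $G_F''/f$ is a quadratic polynomial and that $G_F$ integrates to one. The threshold does not depend on the scale of $F$.

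\begin{table}[ht]
\centering
\caption{Least favorable dependence for $K\ge K_F$, and the threshold $K_F$}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|c|c|}
\hline
$F$ & $G_F(x)/f(x)$ & $K_F$\\ \hline
Normal & $1$ & $1$\\ \hline
Uniform on $(-1,1)$ & $\frac{15}{8}(1-x^2)^2$ & $10/7$\\ \hline
Laplace, $f(x)=e^{-|x|}/2$ & $(|x|+2)^2/10$ & $42/25$\\ \hline
$t(\nu)$, $\nu>8$ & proportional to $(\nu+x^2)^2$ & $\dfrac{(\nu-2)(\nu-4)(\nu-5)(\nu-7)}{(\nu-1)(\nu-3)(\nu-6)(\nu-8)}$\\ \hline
$\chi^2(d)-d$ & $\dfrac{(x+d)^2}{d(d+2)}$ & $\dfrac{(d+4)(d+6)}{d(d+2)}$\\ \hline
\end{tabular}
\end{table}

A class of alternatives that contains a normal coefficient has $K\ge3$. With $K=3$, the test $t_T^*$ is optimal in the sense of Theorem \ref{thm:adapt} for the first three laws, for $t(\nu)$ with $\nu\ge9$, and for $\chi^2(10)$. Yet the ratio $i(1)\tau^2$, which measures the gain available under independence, is 35 for $\chi^2(10)$ and infinite for the uniform and Laplace laws. In the other direction, $K_F=35/3$ for $\chi^2(1)$, and $K_F=\infty$ for $t(\nu)$ with $4<\nu\le8$. For these laws and $K=3$, the adaptive test is strictly better than $t_T^*$.

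Using the score for independent coefficients can even produce a biased test. Let $F$ be standard logistic, so that this score is $\psi=f''/f=1-6f$ and $\psi''=-6f''$. The event $\{f''(\varepsilon)>0\}$ has probability $p_0=1-1/\sqrt3$. Let $v$ equal $p_0^{-1/2}$ times an independent random sign on this event, and zero elsewhere. Then $\E[v^4]=1/p_0<3$ and $\E[v^2\psi''(\varepsilon)]<0$. Indeed, $v$ is even uncorrelated with $\varepsilon$. By Lemma \ref{lem:expand}(b), Step 2 with this $\psi$ has limiting power below $\alpha$ at $\gamma_T=\gamma$, and that power tends to zero as $\gamma\to\infty$.

\section{Conclusion and Discussion}

When the coefficient may depend on the disturbance, the power that can be guaranteed is determined by $I_K$. A feasible regression test achieves it, conditionally on the observed information when the root is local to unity. For many common disturbance laws and a moderate kurtosis bound, that test can be taken to be the augmented t test.

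The results have limits. In case (L) with $a$ unknown, we have not determined the unconditional maximin power; Theorems \ref{thm:env} and \ref{thm:adapt}(b) bound it from above and below. Roots beyond $1+O(1/T)$ and serially dependent coefficients are not covered. The analysis is asymptotic, and the tuning sequences in Step 1 were chosen for the proofs rather than for small samples.

\section*{Appendix A: Properties of $I_K$ and Proof of Theorem \ref{thm:info}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

Assumption \ref{asm:F} is in force throughout. Since $K>1$, restricting $f$ to a large compact subinterval of $\I$, normalizing and mollifying gives a probability density $G_0\in C_c^\infty(\I)$ with $\int G_0^2/f<K$. Hence $I_K\le i(G_0/f)<\infty$.

\begin{lemA}\label{lem:dual}
(a) Let $i(s)<\infty$. Then $\E_F[s\psi'']=\E_F[u_s\psi]$ for every $\psi\in C^2\cap L^2(F)$ such that $|\psi^{(k)}(x)|\le C(1+|x|)^{2-k}$ for $k=0,1,2$.

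(b) The function $i$ is weakly lower semicontinuous on $\mathcal S_K(F)$, and it attains its minimum at some $s_K$.

(c) $I_K=\sup_{\psi\in C_c^\infty(\R)}L(\psi;F)$. Moreover, for every $\psi$ as in (a),
\begin{align}
L(\psi;F)\le I_K-\V_F[\psi-\phi_K]. \label{gap}
\end{align}
\end{lemA}

\begin{proof}
(a) The identity holds for compactly supported $\psi\in C^2$, by the definition of $u_s$ and mollification. Apply it to $\psi(x)\chi(x/R)$, where $\chi\in C_c^\infty$ equals one near zero. The second derivatives are bounded uniformly in $R\ge1$ and converge pointwise to $\psi''$. Also $u_s\psi\in L^1(F)$. Dominated convergence proves (a). Taking $\psi=1$ and $\psi=x$ gives $\E_F[u_s]=\E_F[\varepsilon u_s]=0$.

(b) If $i(s)<\infty$, part (a) yields
\begin{align}
\E_F[s\psi'']-\V_F[\psi]=i(s)-\V_F[\psi-u_s/2]. \label{square}
\end{align}
As $C_c^\infty$ is dense in $L^2(F)$, it follows that
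\begin{align}
i(s)=\sup_{\psi\in C_c^\infty}\bigl\{\E_F[s\psi'']-\V_F[\psi]\bigr\}. \label{var}
\end{align}
This formula also holds when $i(s)=\infty$. Indeed, if the supremum is finite, scaling $\psi$ shows that $|\E_F[s\psi'']|\le C\|\psi\|$, and the Riesz representation theorem provides $u_s$. By \eqref{var}, $i$ is weakly lower semicontinuous. The set $\mathcal S_K(F)$ is convex, closed and bounded in $L^2(F)$, so it is weakly compact.

(c) The expression in braces in \eqref{var} is linear and weakly continuous in $s$ on a compact convex set, and it is concave in $\psi$. The minimax theorem of \citet{fan} therefore permits interchanging $\min_s$ and $\sup_\psi$. Finally, \eqref{gap} is a consequence of \eqref{square} at $s=s_K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
(a) Only $I_K>0$ remains to be shown. If $i(s)=0$, then $sf$ is affine on $\R$, which is impossible for a probability density.

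(c) The polynomial $p$ has two real roots. Fix $x$, put $g(e)=(e-x)_+$, and let $l$ be the affine function that agrees with $g$ at these roots. By convexity, $g-l$ is nonpositive between the roots and nonnegative outside them. Thus $(g-l)p\ge0$. Since $\E_F[lp]=0$, we get $G_F(x)\ge0$.

By orthogonality, $(\varepsilon-x)_+$ may be replaced by $(x-\varepsilon)_+$ in \eqref{GF}. So $G_F$ vanishes outside $\I$. Using the first form for $x>0$ and the second for $x<0$ gives $\int G_F=\tau^{-2}\E_F[p\,\varepsilon^2]=1$. Also $G_F''=2\tau^{-2}pf$. (The existence of this density is a case of \citealp[Theorem 2.1]{gr}.)

If $i(s)<\infty$, Lemma \ref{lem:dual}(a) gives $\E_F[u_sp]=2$. By the Cauchy--Schwarz inequality, $i(s)\ge\tau^{-2}$, with equality if and only if $u_s=2p/\tau^2$. The latter says that the integrable function $sf-G_F$ is affine, that is, zero. Since the minimum is attained, $I_K=\tau^{-2}$ if and only if $G_F/f\in\mathcal S_K(F)$. This is the condition $K\ge K_F$.

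(b) Monotonicity is clear, and so is $I_K\le i(1)$. As $\|s_K-1\|^2\le K-1$, lower semicontinuity gives $I_K\to i(1)$ when $K\downarrow1$.

For the other limit, take bounded open intervals $\I_j\uparrow\I$ with closures in $\I$. Let $F_j$ be $F$ conditioned on $\I_j$. The construction in (c) applies to $F_j$ and its own monic orthogonal quadratic. It gives a bounded density $G_j$ supported by the closure of $\I_j$. Hence $G_j/f\in\mathcal S_K(F)$ for large $K$, and direct calculation shows
\begin{align*}
1/i(G_j/f)=\min_{b_0,b_1}\int_{\I_j}(x^2-b_0-b_1x)^2f(x)\,dx.
\end{align*}
The right side increases with $j$. If it stays bounded, the minimizers stay bounded, and Fatou's lemma shows that the limit is at least $\tau^2$. Thus $\lim_KI_K\le\tau^{-2}$ in all cases. The reverse inequality was shown in (c), and it is trivial if $\mu_4=\infty$.
\end{proof}

The next lemma converts the minimizer into a form that a bounded random coefficient can realize.

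\begin{lemA}\label{lem:approx}
For each $\eta>0$, there are finitely many constants $c_j>0$ and nonnegative $g_j\in C_c^\infty(\I)$ such that $G\coloneqq\sum_jc_j^2g_j$ satisfies
\begin{align*}
\int G=1,\qquad\frac14\int\frac{(G'')^2}{f}\le I_K+\eta,\qquad\sum_jc_j^4\int g_j<K,\qquad\sup_\I\frac{\sum_jg_j}{f}<1.
\end{align*}
\end{lemA}

\begin{proof}
Put $G^*=s_Kf$. Its second derivative is integrable, so $G^*$ has a version with a bounded, absolutely continuous derivative. It is nonnegative, integrable and zero outside $\I$. Hence $G^*$ tends to zero at both ends of $\I$, and its derivative vanishes at a finite end.

\emph{Truncation.} Let $b^*=\sup\I$. We construct $C^1$ functions $G_k$ that vanish on $[b_k,\infty)$ for some $b_k<b^*$ and satisfy
\begin{align}
0\le G_k\le G^*,\qquad G_k\to G^*\ \text{pointwise},\qquad\int(G_k''-G^{*\prime\prime})^2/f\to0. \label{trunc}
\end{align}
If $G^*$ has zeros $b_k\uparrow b^*$ in $\I$, its derivative vanishes at them, and $G_k=G^*1_{(-\infty,b_k]}$ works.

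Otherwise $G^*>0$ on $[x_0,b^*)$ for some $x_0\in\I$. Let $b_k$ minimize $G^*(x)+(x-x_0)/k$ over the closure of $[x_0,b^*)$, and call the minimum $e_k$. Then $e_k\to0$. Hence $G^*(b_k)\to0$ and $b_k\to b^*$. Also $b_k<b^*$, because the function being minimized has derivative $1/k$ at a finite $b^*$. For large $k$, the line $l_k(x)=e_k-(x-x_0)/k$ is therefore tangent to $G^*$ at $b_k$, and $0\le l_k\le G^*$ on $[x_0,b_k]$.

Fix $x_1\in(x_0,b^*)$ and a smooth $\chi$ with values in $[0,1]$ that is zero to the left of $x_0$ and one to the right of $x_1$. Put $G_k=(G^*-\chi l_k)1_{(-\infty,b_k]}$. By tangency, $G_k$ is $C^1$ for large $k$, and
\begin{align*}
G_k''=G^{*\prime\prime}1_{(-\infty,b_k]}-(\chi l_k)''1_{[x_0,x_1]}.
\end{align*}
The last term tends to zero uniformly, and $1/f$ is bounded on $[x_0,x_1]$. This proves \eqref{trunc}.

\emph{Smoothing.} Truncate the left end in the same way, then normalize and mollify. Since $1/f$ is bounded on compact subsets of $\I$, we obtain densities $\bar G_k\in C_c^\infty(\I)$ with $\limsup_k\int\bar G_k^2/f\le K$ and $i(\bar G_k/f)\to I_K$. Take $G=(1-\epsilon)\bar G_k+\epsilon G_0$ with $\epsilon$ small and then $k$ large. By convexity, $\int G^2/f<K$ and $i(G/f)\le I_K+\eta$.

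\emph{Decomposition.} The function $G/f$ is continuous with compact support in $\I$. Take a finite smooth partition of unity $\{\chi_j\}\subset C_c^\infty(\I)$ on the support of $G$, such that $G/f$ oscillates by less than $\epsilon'$ on the support of each $\chi_j$. Put
\begin{align*}
c_j^2=\epsilon'+\max_{\operatorname{supp}\chi_j}G/f,\qquad g_j=\chi_jG/c_j^2.
\end{align*}
Then $\sum_jc_j^2g_j=G$ and $\sum_jg_j/f\le\max_j(1-\epsilon'/c_j^2)<1$. Finally, $\sum_jc_j^4\int g_j\le\int G^2/f+2\epsilon'$, which is below $K$ for small $\epsilon'$.
\end{proof}

Let $d_W$ be the Wasserstein distance of order one.

\begin{lemA}\label{lem:stable}
For $\psi\in\Psi_T$ and $d=d_W(H,H')$,
\begin{align*}
|\Gamma_K(\psi;H)-\Gamma_K(\psi;H')|\le\sqrt{2Kd}\,\log T,\qquad|\V_H[\psi]-\V_{H'}[\psi]|\le4d\log^2T.
\end{align*}
Consequently, if $\psi_T\in\Psi_T$ and $L(\psi_T;F)\to I_K$, then
\begin{align}
\V_F[\psi_T-\phi_K]\to0,\qquad\inf_{Q\in\mathcal Q_T}\E_Q[v^2\psi_T''(\varepsilon)]\ge2I_K-o(1). \label{signal}
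\end{align}
The same implication holds in probability for random $\psi_T$.
\end{lemA}

\begin{proof}
Let $(e,e')$ be an optimal coupling of $H$ and $H'$. For $s\in\mathcal S_K(H)$, the function $s'(e')=\E[s(e)\mid e']$ belongs to $\mathcal S_K(H')$. Moreover,
\begin{align*}
|\E[s(e)\psi''(e)]-\E[s'(e')\psi''(e')]|^2\le K\,\E|\psi''(e)-\psi''(e')|^2\le2Kd\log^2T.
\end{align*}
Symmetry gives the first bound. The second follows from the Lipschitz constants of $\psi$ and $\psi^2$.

The first part of \eqref{signal} follows from \eqref{gap}. It implies $\V_F[\psi_T]\to I_K$, so that $\Gamma_K(\psi_T;F)\to2I_K$. For $Q\in\mathcal Q_T$ we have $\E_Q[v^2\mid\varepsilon]\in\mathcal S_K(F_Q)$, and thus $\E_Q[v^2\psi_T'']\ge\Gamma_K(\psi_T;F_Q)$. It remains to use the first bound with $d_W(F_Q,F)\le T^{-1/3}\E_F|\varepsilon|$.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:env}}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}

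Assumptions \ref{asm:F} and \ref{asm:rho} are in force. Unless a particular model is specified, limits are taken along an arbitrary sequence with $Q=Q_T\in\mathcal Q_T$ and $0\le\gamma_T\le\log T$. Conclusions that hold along all such sequences hold uniformly. We write $n=n_T$, let $\F_t$ be generated by $(\varepsilon_s,v_s)_{s\le t}$, and put
\begin{align*}
X_t\coloneqq(1,x_t,x_t^2)',\qquad h_t\coloneqq\omega_Ty_{t-1}=\sqrt{\gamma_T}\,T^{-1/4}x_t,\qquad\bar h\coloneqq\max_{t\le T}|h_t|.
\end{align*}
Thus $z_t=\varepsilon_t+h_tv_t$. For a martingale $\Xi$ started at zero with predictable variation $\langle\Xi\rangle$, we use the standard inequality
\begin{align}
\Pp(\Xi_T^2>b_1,\ \langle\Xi\rangle_T\le b_2)\le b_2/b_1. \label{leng}
\end{align}
In particular, $\Xi_T$ is $O_p(1)$ or $o_p(1)$ whenever $\langle\Xi\rangle_T$ is.

\begin{lemB}\label{lem:design}
(a) $\max_t\E[x_t^2]=O(1)$, and $\max_t|x_t|=O_p(T^{1/4-\zeta})$ for some $\zeta>0$. Hence $\bar h\log^kT\to_p0$ for every $k$.

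(b) Let $\|\phi\|=1$, $\E_F[\phi]=\E_F[\varepsilon\phi]=0$ and $0\le m=o(T)$. Put
\begin{align*}
U_T\coloneqq T^{-1/2}\sum_{t>m}X_t\{\phi(\varepsilon_t)-\E_Q[\phi]\},\qquad M_T\coloneqq T^{-1}\sum_{t>m}X_tX_t'.
\end{align*}
These differ by $o_p(1)$ from their versions with $m=0$. Moreover $(U_T,M_T)\Rightarrow(U,M)$, where
\begin{align}
U\mid M\sim N(0,M),\qquad M=\begin{pmatrix}1&w'\\w&V+ww'\end{pmatrix}. \label{M}
\end{align}
Here $w$ is the mean vector that accompanies the covariance matrix $V$ of Section 2.3. The matrix $M$ is almost surely positive definite.
\end{lemB}

\begin{proof}
Write $y_t=y_t^0+d_t$, with $y_t^0=\sum_{s\le t}\rho_T^{t-s}\varepsilon_s$ and $d_t=\omega_T\sum_{s\le t}\rho_T^{t-s}v_sy_{s-1}$. Let $k=2$ in case (L) and $k=4$ in case (S), and let $|\cdot|_k$ denote the $L^k(\Pp)$ norm. We have $f_Q\le2f$ and $\sum_{j<T}\rho_T^{2j}\le Cn$. The inequalities of Burkholder and Minkowski give
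\begin{align*}
|y_t^0|_k\le C\sqrt n,\qquad|d_t|_k\le C\omega_T\sqrt n\,\max_{s<t}|y_s|_k.
\end{align*}
Since $\omega_T\sqrt n\le T^{-1/4}\sqrt{\log T}\to0$, it follows that
\begin{align}
\max_t|y_t|_k\le C\sqrt n,\qquad\max_t|d_t|_k\le C\sqrt n\,T^{-1/4}\sqrt{\log T}. \label{mom}
\end{align}

\emph{Case (L).} Doob's inequality for the martingale $\rho_T^{-t}d_t$ gives $\max_t|d_t|=o_p(\sqrt T)$. The vector $(\varepsilon_t,\phi(\varepsilon_t)-\E_Q[\phi])$ has uniformly square-integrable components, and its covariance matrix tends to $\mathrm{diag}(\sigma^2,1)$. Its normalized partial sums therefore converge to $(\sigma W_\varepsilon,W_1)$, with independent standard Brownian motions. Jointly, $T^{-1/2}y_{\lfloor T\cdot\rfloor}\Rightarrow\sigma J_a$. So $\max_t|x_t|=O_p(1)$, and the first $m$ terms are negligible.

The continuous mapping theorem and the convergence of stochastic integrals with respect to martingales with bounded variances \citep[Theorem 2.2]{kp} give $M=\int_0^1\mathcal X\mathcal X'dr$ and $U=\int_0^1\mathcal X\,dW_1$, where $\mathcal X=(1,\sigma J_a,\sigma^2J_a^2)'$. Independence of $W_1$ and $J_a$ gives \eqref{M}. The matrix $M$ is positive definite because $J_a$ is continuous and nonconstant.

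\emph{Case (S).} The variables $\xi_t=y_t^0/\sqrt n$ have bounded $r$th moments, again by Burkholder's inequality. Together with \eqref{mom} and a union bound, this gives $\max_t|x_t|=O_p(T^{1/r})+O_p(\sqrt{\log T})$, and (a) follows. By \eqref{mom}, the first $m$ terms are negligible.

If $t/n\to\infty$, then $\xi_t\Rightarrow X$. This follows by truncating the series when $\rho<1$, and from Lindeberg's theorem when $\rho=1$. It covers all but $o(T)$ indices. For bounded Lipschitz $g$ and $s<t$, independence of $\xi_t-\rho_T^{t-s}\xi_s$ and $\xi_s$ gives $|\mathrm{Cov}(g(\xi_s),g(\xi_t))|\le C|\rho_T|^{t-s}$. As $T(1-|\rho_T|)\to\infty$, we obtain $T^{-1}\sum_tg(\xi_t)\to_p\E[g(X)]$. The $r$th moment bound extends this to $g(x)=x^j$ for $j\le4$, and \eqref{mom} lets us replace $\xi_{t-1}$ by $x_t$. So $M_T\to_pM$, which is positive definite because $X$ has a density. Finally, $\max_t|X_t|=o_p(\sqrt T)$ and $\phi^2(\varepsilon_t)$ is uniformly integrable. The martingale central limit theorem therefore applies to $U_T$.
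\end{proof}

Let $\Pp_0$ be the law of the data when $\omega_T=0$ and $\varepsilon_t\sim F$.

\begin{lemB}\label{lem:lr}
Take $G$ from Lemma \ref{lem:approx}, and put $\nu=\|G''/f\|$ and $\phi=G''/(\nu f)$. Define $U_T,M_T$ with this $\phi$, with $F_Q=F$ and with $m=0$. Let $\vartheta=(\mu,\delta,\lambda)'$ satisfy either $\lambda>0$ or $\delta=\lambda=0$. For large $T$, there is a model with $Q\in\mathcal Q_T$ and $\gamma_T=2\lambda/\nu$ whose log likelihood ratio against $\Pp_0$ satisfies, under $\Pp_0$,
\begin{align*}
\Lambda_T=\vartheta'U_T-\tfrac12\vartheta'M_T\vartheta+o_p(1).
\end{align*}
\end{lemB}

\begin{proof}
The function $\phi$ is bounded. It is orthogonal to $1$ and $x$, by integration by parts. Put $x^*=-\delta/(2\lambda)$, with $x^*=0$ if $\lambda=0$. For large $T$,
\begin{align*}
f_T\coloneqq\bigl\{1+T^{-1/2}(\mu-\lambda x^{*2})\phi\bigr\}f
\end{align*}
is a density with mean zero, and $f_T\ge\sum_jg_j$. Define a pair $(e,v)$ as follows. For each $j$ and each sign, $v=\pm c_j$ occurs with $e$ having subdensity $g_j/2$. The value $v=0$ occurs with $e$ having subdensity $f_T-\sum_jg_j$. Then $\E[v]=0$, $\E[v^2]=1$ and $\E[v^4]<K$.

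The density of $e+hv$ is exactly
\begin{align}
f_T(z)+\sum_j\Bigl\{\frac{g_j(z-hc_j)+g_j(z+hc_j)}2-g_j(z)\Bigr\}=f_T(z)+\frac{h^2}2G''(z)+R_h(z), \label{dens}
\end{align}
where $\int R_h=0$. For $|h|\le h_0$ with $h_0$ small, $R_h$ is supported by a fixed compact subset of $\I$. Taylor's theorem then gives $|R_h|\le Ch^4f$.

Set $\gamma_T=2\lambda/\nu$ and
\begin{align*}
\varepsilon\coloneqq e-\sqrt{\gamma_T}\,T^{-1/4}x^*v,
\end{align*}
and let $Q$ be the law of $(\varepsilon,v)$. By \eqref{dens}, $|f_Q-f|\le CT^{-1/2}f$, so $Q\in\mathcal Q_T$ for large $T$. In this model $z_t=e_t+h_t^*v_t$, where $h_t^*=\sqrt{\gamma_T}T^{-1/4}(x_t-x^*)$. Note that $\mu-\lambda x^{*2}+\lambda(x_t-x^*)^2=\vartheta'X_t$.

Under $\Pp_0$ we have $z_t=\varepsilon_t$, and $\max_t|h_t^*|\to_p0$. With probability tending to one, \eqref{dens} thus gives $\Lambda_T=\sum_t\log(1+a_t+r_t)$, where
\begin{align*}
a_t=T^{-1/2}\vartheta'X_t\,\phi(\varepsilon_t),\qquad r_t=1\{|h_t^*|\le h_0\}R_{h_t^*}(\varepsilon_t)/f(\varepsilon_t).
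\end{align*}
The $r_t$ are martingale differences with $|r_t|\le Ch_t^{*4}$. Since $\sum_th_t^{*4}=O_p(1)$, we have $\sum_th_t^{*8}=o_p(1)$. Hence $\sum_tr_t$ and $\sum_tr_t^2$ are $o_p(1)$. Further, $\max_t|a_t|\to_p0$ and $\sum_ta_t=\vartheta'U_T$. Lastly, $\sum_ta_t^2-\vartheta'M_T\vartheta$ is a martingale whose predictable variation is at most $CT^{-2}\sum_t|X_t|^4=o_p(1)$. Expanding the logarithm completes the proof.
\end{proof}

\begin{lemB}\label{lem:rep}
Let $A$ be a regular set or the whole space. Suppose that
\begin{align*}
\limsup_T\sup_{H_0}\E[\varphi_T1_A(V_T)]\le\alpha',\qquad\limsup_T\inf_{H_1(\gamma)}\E[\varphi_T1_A(V_T)]=\beta'.
\end{align*}
Then there is a test $\varphi(S,V)$ in \eqref{limit} that vanishes for $V\notin A$ and satisfies $\E_0[\varphi]\le\alpha'$ and $\E_\theta[\varphi]\ge\beta'$ whenever $\lambda\ge\gamma\sqrt{I_K}$.
\end{lemB}

\begin{proof}
Fix $\eta>0$ and use Lemma \ref{lem:lr}, in which $\nu\le2\sqrt{I_K+\eta}$. Choose a subsequence along which the infimum tends to $\beta'$ and $(\varphi_T1_A(V_T),U_T,M_T)$ converges weakly under $\Pp_0$. Let $\bar\varphi(U,M)$ be the conditional mean of the first limit coordinate given the others. It vanishes for $V\notin A$, because $A$ is closed.

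By \eqref{M}, $\exp(\vartheta'U-\vartheta'M\vartheta/2)$ has conditional mean one given $M$. So the models of Lemma \ref{lem:lr} are contiguous to $\Pp_0$, and Le Cam's third lemma applies \citep[Lemma 6.4 and Theorem 6.6]{vdv}. Under the model indexed by $\vartheta$, it gives $\E[\varphi_T1_A(V_T)]\to\E_\vartheta[\bar\varphi]$, where $M$ keeps its law and $U\mid M\sim N(M\vartheta,M)$. Therefore, for all $\mu$,
\begin{align*}
\E_{(\mu,0,0)}[\bar\varphi]\le\alpha',\qquad\E_{(\mu,\delta,\lambda)}[\bar\varphi]\ge\beta'\quad\text{if }\lambda\ge\gamma\sqrt{I_K+\eta}.
\end{align*}

We now eliminate $\mu$. Write $U=(U_0,U_1')'$ and $S=U_1-wU_0$. Given $M$, the variables $U_0\sim N(\mu+w'\theta,1)$ and $S\sim N(V\theta,V)$ are independent. Averaging over $\mu\sim N(0,1/\eta)$ changes the conditional law of $U_0$ to $N(w'\theta,1+1/\eta)$. Define $\varphi_\eta(S,V)$ by integrating $\bar\varphi$ over $U_0\sim N(0,1+1/\eta)$ and over the law of $w$ given $V$. Then $\E_0[\varphi_\eta]\le\alpha'$. For $\lambda\ge\gamma\sqrt{I_K+\eta}$,
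\begin{align*}
\E_\theta[\varphi_\eta]\ge\beta'-\E\bigl[d_{TV}\bigl(N(w'\theta,1+1/\eta),N(0,1+1/\eta)\bigr)\bigr].
\end{align*}
For fixed $\theta$, the last term tends to zero with $\eta$.

All laws in \eqref{limit} are absolutely continuous with respect to the law at $\theta=0$. Let $\varphi$ be a weak-star limit point of $\varphi_\eta$ as $\eta\downarrow0$. It has the required properties for $\lambda>\gamma\sqrt{I_K}$. The boundary case follows from continuity of its power function.
\end{proof}

The last lemma gives the behavior of regression statistics. Its sums run over $m<t\le T$. Let $\tilde X_t$ be $(x_t,x_t^2)'$ minus its average over this range. Put $\tilde V_T\coloneqq T^{-1}\sum\tilde X_t\tilde X_t'$, so that $\tilde V_T=V_T+o_p(1)$. The operators $\E_Q$ and $\V_F$ treat a random function as fixed.

\begin{lemB}\label{lem:expand}
Let $\phi\in L^2(F)$ be nonzero and orthogonal to $1$ and $x$, and let $0\le m=o(T)$. Let $\psi_T$ be an $\F_m$-measurable $C^3$ function with $\V_F[\psi_T-\phi]\to_p0$. Suppose that $\|\psi_T'\|_{L^4(F)}$, $\sup|\psi_T''|$ and $\sup|\psi_T'''|$ are at most $B_T=C\log T$. Define $\theta_T=(\delta_T,\lambda_T)'$ by
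\begin{align*}
\delta_T\coloneqq\frac{\sqrt{\gamma_T}\,T^{1/4}\,\E_Q[v\psi_T'(\varepsilon)]}{\|\phi\|},\qquad\lambda_T\coloneqq\frac{\gamma_T\,\E_Q[v^2\psi_T''(\varepsilon)]}{2\|\phi\|}.
\end{align*}
(a) We have
\begin{align*}
S_T\coloneqq\|\phi\|^{-1}T^{-1/2}\sum\tilde X_t\psi_T(z_t)=\tilde V_T\theta_T+N_T+o_p(1),
\end{align*}
where $(N_T,\tilde V_T)\Rightarrow(N,V)$ and $N\mid V\sim N(0,V)$.

(b) The t statistic of $y_{t-1}^2$ in the regression of $\psi_T(\hat z_t)$ on $1,y_{t-1},y_{t-1}^2$ equals
\begin{align*}
\{1+o_p(1)\}\Bigl\{\lambda_T\sqrt{D(\tilde V_T)}+Z_T+o_p(1)\Bigr\},
\end{align*}
where $(Z_T,\tilde V_T)\Rightarrow(Z,V)$ and $Z\sim N(0,1)$ is independent of $V$.
\end{lemB}

\begin{proof}
A sum weighted by $\tilde X_t$ is a linear combination, with $O_p(1)$ coefficients, of the entries of the same sum weighted by the predictable vector $X_t$. It therefore suffices to bound remainders weighted by $X_t$. We use $T^{-1}\sum|X_t|^2=O_p(1)$ and Lemma \ref{lem:design}(a) repeatedly.

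(a) Taylor's theorem and $\E_Q[v^4]\le K$ give
\begin{align*}
\psi_T(z_t)=\E_Q[\psi_T]+h_t\E_Q[v\psi_T']+\tfrac12h_t^2\E_Q[v^2\psi_T'']+\{\phi(\varepsilon_t)-\E_Q[\phi]\}+R_t+\xi_t.
\end{align*}
Here $R_t$ is predictable with $|R_t|\le CB_T|h_t|^3$, and $\xi_t$ is a martingale difference with
\begin{align*}
\E[\xi_t^2\mid\F_{t-1}]\le4\V_F[\psi_T-\phi]+CB_T^2(\bar h^2+\bar h^4).
\end{align*}
The right side is $o_p(1)$, so $T^{-1/2}\sum X_t\xi_t=o_p(1)$ by \eqref{leng}. Also
\begin{align*}
T^{-1/2}\sum|X_t||R_t|\le CB_T\bar h\,\gamma_T\,T^{-1}\sum|X_t|x_t^2=o_p(1).
\end{align*}
The constant disappears on demeaning. The terms in $h_t$ and $h_t^2$ contribute exactly $\tilde V_T\theta_T$ to $S_T$. The term in $\phi$ contributes $N_T$, whose limit follows from Lemma \ref{lem:design}(b).

(b) The conditional variance of $z_t$ is at most $C(1+\bar h^2)$. Hence
\begin{align*}
b_T\coloneqq\sqrt{nT}(\hat\rho_T-\rho_T)=\frac{T^{-1/2}\sum_{t=1}^Tx_tz_t}{T^{-1}\sum_{t=1}^Tx_t^2}=O_p(1),\qquad\hat z_t=z_t-b_TT^{-1/2}x_t.
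\end{align*}
It follows that
\begin{align*}
T^{-1/2}\sum X_t\{\psi_T(\hat z_t)-\psi_T(z_t)\}=-b_TT^{-1}\sum X_tx_t\psi_T'(z_t)+O_p(B_TT^{-1/2}).
\end{align*}
Now $\psi_T'(z_t)$ is the sum of $\E_Q[\psi_T']$, a term bounded by $B_T|h_t|$, and a martingale difference with conditional variance at most $CB_T^2(1+\bar h^2)$. The last two contribute $O_p(B_T\bar h)$ and $O_p(B_TT^{-1/2}\max_t|x_t|)$, and both are negligible. Consequently, the version $\hat S_T$ of $S_T$ computed from $\hat z_t$ satisfies (a) with only $\delta_T$ changed.

Let $c_T=(-\tilde V_{T,12}/\tilde V_{T,11},1)'$, so that $c_T'\tilde V_T=(0,D(\tilde V_T))$. With $\hat s^2$ denoting the residual variance, the t statistic is
\begin{align*}
\frac{\|\phi\|}{\hat s}\cdot\frac{c_T'\hat S_T}{\sqrt{D(\tilde V_T)}}.
\end{align*}
The first coordinate of $\theta_T$ cancels exactly, however large it is. We take $Z_T=c_T'N_T/\sqrt{D(\tilde V_T)}$, which has the stated limit.

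It remains to show that $\hat s\to_p\|\phi\|$. We have $|\hat z_t-\varepsilon_t|\le\epsilon_T(1+|v_t|)$, where $\epsilon_T=\bar h+|b_T|T^{-1/2}\max_t|x_t|$ and $B_T\epsilon_T\to_p0$. Combine this with
\begin{align*}
|\psi_T(\hat z_t)-\psi_T(\varepsilon_t)|\le|\psi_T'(\varepsilon_t)||\hat z_t-\varepsilon_t|+B_T|\hat z_t-\varepsilon_t|^2,
\end{align*}
the fourth moment bounds, and Markov's inequality given $\F_m$. We obtain
\begin{align*}
T^{-1}\sum\bigl\{\psi_T(\hat z_t)-\phi(\varepsilon_t)-\E_Q[\psi_T-\phi]\bigr\}^2\to_p0.
\end{align*}
Projections are contractions, so $\hat s$ differs by $o_p(1)$ from its value for the dependent variable $\phi(\varepsilon_t)-\E_Q[\phi]$. That variable has mean square tending to $\|\phi\|^2$, and its explained sum of squares is $O_p(1)$ by Lemma \ref{lem:design}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:env}]
Put $\lambda_0=\gamma\sqrt{I_K}$. The upper bound is Lemma \ref{lem:rep} with $A$ the whole space.

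For the converse, fix $\eta>0$. Take a level $\alpha$ test in \eqref{limit} with power at least $\pi(\lambda_0)-\eta$ on $\{\lambda\ge\lambda_0\}$. Modify it to reject whenever $|S|\ge C$, with $C$ so large that its size is at most $\alpha+\eta$. Since $V$ is positive definite, there is an $R$ such that $\Pp_\theta(|S|\ge C+1)\ge1-\eta$ for $|\theta|>R$. Approximate the modified test, in $L^1$ under $\theta=0$, by continuous tests that equal one for $|S|\ge C+1$. The power functions converge uniformly on $|\theta|\le R$, because the laws in \eqref{limit} are dominated by the null law and are continuous in total variation. We obtain a continuous test $\varphi$ with size at most $\alpha+2\eta$ and power at least $\pi(\lambda_0)-2\eta$ on $\{\lambda\ge\lambda_0\}$.

By Lemma \ref{lem:dual}(c), there are nonrandom $\psi_T\in\Psi_T$ with $L(\psi_T;F)\to I_K$. By \eqref{signal}, Lemma \ref{lem:expand}(a) applies with $\phi=\phi_K$ and $m=0$. Consider the test
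\begin{align*}
\varphi_T=\frac{\alpha}{\alpha+2\eta}\,\varphi(S_T,V_T).
\end{align*}
Under $H_0$ we have $\theta_T=0$, so this test has level $\alpha$. Along any sequence in $H_1(\gamma)$, $\theta_T$ is nonrandom, and $\liminf\lambda_T\ge\lambda_0$ by \eqref{signal}. Pass to a subsequence on which either $\theta_T\to\theta$ or $|\theta_T|\to\infty$. In the first case $\E[\varphi(S_T,V_T)]\to\E_\theta[\varphi]$. In the second case $|S_T|\to_p\infty$, and the limit is one. Letting $\eta\downarrow0$ proves the converse.

In case (S), $V$ is constant. The Neyman--Pearson bound at $\theta=\lambda_0(-V_{12}/V_{11},1)'$ is $\Phi(\lambda_0\sqrt{D(V)}-cv_\alpha)$. The test that rejects when $S_2-V_{12}S_1/V_{11}>cv_\alpha\sqrt{D(V)}$ has at least this power throughout $\{\lambda\ge\lambda_0\}$.
\end{proof}

\section*{Appendix C: Proofs of Results in Section 3}
\setcounter{equation}{0}\renewcommand{\theequation}{C.\arabic{equation}}

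The conventions of Appendix B remain in force.

\begin{lemC}\label{lem:pilot}
The function $\hat\psi$ of Step 1 satisfies $L(\hat\psi;F)\to_pI_K$.
\end{lemC}

\begin{proof}
We first show that
\begin{align}
d_W(\hat H,F)=O_p(T^{-1/5}). \label{dW}
\end{align}
By Lemma \ref{lem:design}(a), $m^{-1}\sum_{t\le m}(z_t-\varepsilon_t)^2$ has mean $O(T^{-1/2}\log T)$.

Let $\tilde z_t$ be the residuals of Step 1. Then $\sum_{t\le m}(\tilde z_t-z_t)^2=\Xi_m^2/\Sigma$, where $\Xi_m=\sum_{t\le m}y_{t-1}z_t$ and $\Sigma=\sum_{t\le m}y_{t-1}^2$. With probability tending to one, the following three bounds hold.
\begin{itemize}
\item $\langle\Xi\rangle_m\le C\Sigma$, because $\bar h\to_p0$.
\item $\Sigma\le T^3$, because $\E[\Sigma]=O(T^2)$.
\item $\Sigma\ge1$, because $\sum_{t<m}z_t^2\le C\Sigma$ and $m^{-1}\sum_{t<m}z_t^2\to_p\sigma^2$.
\end{itemize}
For each $k$, \eqref{leng} gives
\begin{align*}
\Pp\bigl(\Xi_m^2>\Sigma\log^2T,\ 2^k\le\Sigma<2^{k+1},\ \langle\Xi\rangle_m\le C\Sigma\bigr)\le2C/\log^2T.
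\end{align*}
Summing over the $O(\log T)$ relevant values of $k$ shows that $\Xi_m^2/\Sigma=O_p(\log^2T)$. Thus $m^{-1}\sum_{t\le m}|\tilde z_t-\varepsilon_t|=O_p(T^{-1/4}\sqrt{\log T})$.

The distance $d_W$ is the $L^1$ distance between distribution functions. The expected distance between $F_Q$ and the empirical law of $\varepsilon_1,\ldots,\varepsilon_m$ is therefore at most $\int\min\{m^{-1/2},Cx^{-2}\}\,dx=O(m^{-1/4})$. Together with $d_W(F_Q,F)=O(T^{-1/3})$, this proves \eqref{dW}.

By Lemma \ref{lem:stable}, $\sup_{\psi\in\Psi_T}|L(\psi;\hat H)-L(\psi;F)|\to_p0$. Every function in $C_c^\infty$ belongs to $\Psi_T$ for large $T$. So Lemma \ref{lem:dual}(c) gives $\sup_{\Psi_T}L(\cdot\,;F)\to I_K$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
By Lemmas \ref{lem:pilot} and \ref{lem:stable}, Lemma \ref{lem:expand}(b) applies with $\psi_T=\hat\psi$ and $\phi=\phi_K$. Under $H_0$, we have $\lambda_T=0$, so $(\hat t_T,V_T)\Rightarrow(Z,V)$. This proves (a).

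Put $\lambda_0=\gamma\sqrt{I_K}$. Along any sequence in $H_1(\gamma)$, \eqref{signal} and $\gamma_T\ge\gamma$ give $\lambda_T\ge\lambda_0-o_p(1)$. Hence, if $A$ is regular or the whole space,
\begin{align*}
\liminf_T\Pp(\hat t_T>cv_\alpha,\ V_T\in A)\ge\E\bigl[1_A(V)\,\Phi\bigl(\lambda_0\sqrt{D(V)}-cv_\alpha\bigr)\bigr].
\end{align*}
Also $\Pp(V_T\in A)\to\Pp(V\in A)$ along every sequence in either hypothesis. Since $D(V)=\min_b(b,1)V(b,1)'$, this proves (b) and the first half of (c).

For the second half, apply Lemma \ref{lem:rep} with $\alpha'=\alpha\Pp(V\in A)$. Let $\varphi$ be the resulting test and put $\alpha(V)=\E_0[\varphi\mid V]$, so that $\E[\alpha(V)\mid V\in A]\le\alpha$. Take $\theta=\lambda_0(b,1)'$, where $b$ attains the minimum defining $\overline d(A)$. For $V\in A$, the Neyman--Pearson lemma gives
\begin{align*}
\E_\theta[\varphi\mid V]\le\Phi\bigl(\Phi^{-1}(\alpha(V))+\sqrt{\theta'V\theta}\bigr)\le\Phi\bigl(\Phi^{-1}(\alpha(V))+\lambda_0\overline d(A)\bigr).
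\end{align*}
The right side is an increasing concave function of $\alpha(V)$. Jensen's inequality yields $\E_\theta[\varphi\mid V\in A]\le\Phi(\lambda_0\overline d(A)-cv_\alpha)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nishi}]
Put $\kappa=\mu_3/\sigma^2$. The bound $|\hat z_t-\varepsilon_t|\le\epsilon_T(1+|v_t|)$ from the proof of Lemma \ref{lem:expand} implies $T^{-1}\sum_t(\hat z_t-\varepsilon_t)^4\to_p0$. Hence $\hat\kappa\to_p\kappa$.

Up to a constant, the dependent variable is $p(\hat z_t)-(\hat\kappa-\kappa)\hat z_t$. Both $T^{-1/2}\sum_tX_t\hat z_t$ and $T^{-1}\sum_t\hat z_t^2$ are $O_p(1)$. The second term therefore changes $\hat S_T$ and $\hat s$ by $o_p(1)$. So the expansion of Lemma \ref{lem:expand}(b) holds for $t_T^*$, with $\psi_T=\phi=p$, $m=0$ and $\lambda_T=\gamma_T/\tau$.

This gives the level and the guaranteed power, the infimum being reached in the limit at $\gamma_T=\gamma$. If $K\ge K_F$, then $\tau^{-1}=\sqrt{I_K}$ by Theorem \ref{thm:info}(c), and the proof of Theorem \ref{thm:adapt} applies to $t_T^*$. If $K<K_F$, then $\tau^{-1}<\sqrt{I_K}$, and the strict inequality follows from Theorem \ref{thm:adapt}(b).
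\end{proof}

\end{document}
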